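\documentclass[pre,onecolumn]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\def\I{{\cal I}}
\def\F{{\cal F}}
\def\E{\mathbb{E}}
\def\Pr{\mathbb{P}}
\def\d{{\rm d}}

\begin{document}
\title{Rate of mutual information vs.\ entropy production in deep push--pull cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A single autonomous sensor can acquire information without dissipation. We show that relaying this information is a different matter. We consider feed-forward cascades of $n$ push--pull stages. Each stage has a bounded number of two-state molecules, which catalyze the reactions of the next stage, and a total rate of at most $\Lambda$. For large $n$, all such rate constants and any input statistics, the rate of mutual information between input and output trajectories obeys $\I\le\sigma+\Lambda\exp(-c\ln^2n/\ln\ln n)$, where $\sigma$ is the entropy production. Some such remainder is necessary: an equilibrium cascade built on the East model of glassy dynamics attains $\I\ge\Lambda\exp[-O(\ln^2n)]$. When $\I$ exceeds twice the remainder, the cost per nat and per stage has a lower bound that decreases more slowly than any power of $\I/\Lambda$.
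\end{abstract}
\maketitle

\section{Introduction}

A signal detected by a cell usually passes through several layers of enzymes before it is used. These layers consume free energy, and one would like to know how much of this consumption is needed for the transmission itself. A natural measure of performance is the rate of mutual information $\I$ between the input and output trajectories \cite{tostevin}. It credits the network with everything that could be inferred from its output.

Barato, Hartich and Seifert compared $\I$ with the entropy production $\sigma$ of an autonomous sensor and found that $\I\le\sigma$ is false \cite{bhs}. It fails for a phosphorylation cycle. It fails even in equilibrium, where a signal that only rescales transition rates leaves a trace at no cost. Thermodynamic bounds were subsequently obtained for other quantities. Examples are the learning rate \cite{bhs2,horowitz,hartich}, the static information in a steady state \cite{qian,das}, and the information per use of a channel that relaxes between symbols \cite{freitas}. These quantities miss the information that an equilibrium sensor carries in the timing of its jumps. Costs have also been calculated for specific signaling media \cite{bryant} and for motifs that suppress back-action \cite{barton,deshpande}. With externally controlled potentials, on the other hand, communication can be made arbitrarily cheap \cite{landauer}.

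Here we ask what remains of the counterexamples of Ref.~\cite{bhs} when the phosphorylation cycles studied there are connected in series. We prove that the inequality $\I\le\sigma$ returns, up to a term that is superpolynomially small in the depth. The number of molecules and the total rate per stage must be bounded. Otherwise the rate constants are free: they may vary along the cascade, depend on its depth and span arbitrarily many time scales. The input is arbitrary, and the entire output trajectory is available at no cost. Decay of information along chains is known for memoryless noisy links with power-constrained relays \cite{pw}. In our setting there is no fixed noise level, and the obstruction comes from the second law.

We start in section \ref{sec2} with two explicit chains. Section \ref{sec3} defines the general cascade and states the theorem. Its proof occupies section \ref{sec4}, for weak driving, and section \ref{sec5}, for arbitrary driving. Section \ref{sec6} gives the consequences for equilibrium cascades and for the cost per nat, and section \ref{sec7} discusses the limitations.

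\section{Toy model}
\label{sec2}

Consider $n\ge2$ molecules, each inactive ($x_j=0$) or active ($x_j=1$). Molecule $j$ is redrawn at rate $\lambda^0$, and then becomes active with probability $q^0$. While $x_{j-1}=1$, it is also redrawn at rate $\lambda^1$, and then becomes active with probability $q^1$. The input $x_0$ switches between $0$ and $1$ at rate $1/\tau$. The output is $x_n$, and the chain is stationary.

We bound $\I$ from below by cutting time into slots of length $2\tau$. A slot is \emph{off} if the input vanishes throughout. It is \emph{on} if the input starts at $0$ and equals $1$ during the second half. Suppose that an event determined by the output in the slot has probability at most $2/3$ given any input that makes the slot off, and at least $5/6$ given any input that makes it on. For a slot starting at $0$, the two cases have probabilities $e^{-2}$ and $(1-e^{-2})/2e$. By Pinsker's inequality, the information between the input in the slot and this event, given the earlier input, exceeds an absolute constant. The chain rule gives
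\begin{equation}
\I\ge c_0/\tau ,\qquad c_0>0 .
\label{slot}
\end{equation}

First take $\lambda^0=0$, $\lambda^1=1$ and $q^1=1/n$. The product measure of density $1/n$ obeys detailed balance for both values of the input, so $\sigma=0$. With $x_0=1$, this chain is the East model \cite{jackle}. At density $q\to0$, its spectral gap satisfies $\gamma\ge\exp[-(1+o(1))\ln^2(1/q)/(2\ln2)]$, uniformly in the length \cite{ad,cmrt}. As the event we choose a jump of $x_n$ in the second half of the slot. In an off slot nothing moves if $x_1=\dots=x_{n-1}=0$ initially, which has probability at least $1/e$. In an on slot we use that a stationary reversible chain stays in a set of probability $p$ for a time $\tau$ with probability at most $p\,e^{-\gamma(1-p)\tau}$. The event therefore fails with probability at most $e^{-\gamma\tau/n}$. With $\tau=2n/\gamma$ we obtain
\begin{equation}
\sigma=0,\qquad \I\ge\exp\Big[-(1+o(1))\frac{\ln^2n}{2\ln2}\Big].
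\label{east}
\end{equation}

Now drive the chain. Take $q^0=1-q^1=10^{-3}n^{-2}$, $\lambda^1=1/2$, $0<\lambda^0\le10^{-3}n^{-2}$ and $\tau=3n/\lambda^0$. The event is $x_n=1$ at the end of the slot. In an off slot, successive spontaneous redrawings of molecules $1,\dots,n$ take a mean time $n/\lambda^0$. They switch the chain off unless some spontaneous redrawing gives the value $1$. The event thus has probability at most $1/6+0.006$. In the last $20n$ time units of an on slot, successive catalyzed redrawings take a mean time $2n$. They switch the chain on unless a spontaneous redrawing occurs or a catalyzed one gives the value $0$. The event thus fails with probability at most $0.1+0.02+0.01$. Each molecule has a cycle current of at most $\lambda^0$ and an affinity of at most $2\ln(1/q^0)$. Hence
\begin{equation}
\I\ge c_0\lambda^0/3n,\qquad \sigma=O(n^2\ln n)\,\I .
\label{driven}
\end{equation}
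Driving therefore permits a rate of order $n^{-3}$, far above (\ref{east}). We will see that no choice of equilibrium rates can close this gap.

\section{General framework}
\label{sec3}

Stage $j=1,\dots,n$ of a \emph{push--pull cascade} consists of $1\le M_j\le M$ two-state molecules. Its configuration is $X_j$, and $f_j$ is the fraction of its molecules that are active. Each molecule is redrawn through two channels, $\nu=0$ and $\nu=1$, with rates
\begin{equation}
\lambda_j^0\quad\text{and}\quad\lambda_j^1f_{j-1},\qquad\text{where}\quad \lambda_j^\nu\ge0,\quad M_j(\lambda_j^0+\lambda_j^1)\le\Lambda .
\label{rates}
\end{equation}
A redrawing through channel $\nu$ leaves it active with probability $q_j^\nu\in(0,1)$. The input $f_0(t)\in[0,1]$ is any process with piecewise constant paths. The input and the initial configuration are jointly independent of the reaction noise.

An activation through channel $\nu$ releases the heat $\ln[q_j^\nu/(1-q_j^\nu)]$, in units of $k_BT$, and a deactivation absorbs it. If $Q(t)$ is the mean heat released up to time $t$, we define
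\begin{equation}
\I\equiv\limsup_{t\to\infty}\frac1t\,I\big(f_0[0,t];X_n[0,t]\big),\qquad
\sigma\equiv\limsup_{t\to\infty}\frac{Q(t)}t .
\end{equation}

The thermodynamically consistent model of Ref.~\cite{bhs} is one such stage. It has phosphorylation rates $\kappa_\pm$, enhanced by a factor $a_{\rm e}\ge1$, and dephosphorylation rates $\omega_\pm$. The correspondence is
\[
\lambda^0=\kappa_++\kappa_-+\omega_++\omega_-,\quad \lambda^0q^0=\kappa_++\omega_-,\quad
\lambda^1=(a_{\rm e}-1)(\kappa_++\kappa_-),\quad q^1=\frac{\kappa_+}{\kappa_++\kappa_-}.
\]
Channel $0$ merges the unregulated reactions. By the log-sum inequality, merging can only lower the entropy production \cite{schnakenberg}. Our bound thus also holds with the entropy production used in Ref.~\cite{bhs}.

\begin{theorem}
\label{main}
There are absolute constants $c,C>0$ such that every push--pull cascade, with any input, obeys
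\begin{equation}
\I\le\frac{\ell}{n}\,\sigma+\Lambda\exp\Big(-\frac{c\ln^2\ell}{\ln\ln\ell}\Big)
\qquad\text{for all }\ (2M)^C\le\ell\le n .
\label{bound}
\end{equation}
If all stages have the same parameters, the factor $\ln\ln\ell$ can be omitted.
\end{theorem}

The choice $\ell=n$ gives the inequality in the abstract. The proof rests on an alternative. Where active molecules are rare, a signal passes extremely slowly. Where they are common and little heat is released, the output responds to local noise nearly as strongly as to everything upstream. Its total response then grows geometrically along the cascade, which leaves only a tiny share for the input.

For the proof we set $\Lambda=1$. Let $r\ge M$ be a power of $4$, larger than a suitable absolute constant, and put
\begin{equation}
N=r^{16},\quad S=r^{17},\quad \epsilon=r^{-3},\quad\rho=r^4,\quad
K=\Big\lfloor\frac{\ln r}{2\ln\ln r}\Big\rfloor,\quad m=80K,\quad t_*=\rho^{K-1}.
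\label{param}
\end{equation}
For large $r$, the time $t_*$ exceeds any fixed power of $r$, while $\ln t_*=O(\ln^2r)$. Until the end of section \ref{sec5} we study a cascade of $N$ stages, which has at most $S$ molecules. We write $\Xi$ for its input path and $Y=X_N$ for its output.

We realize the noise $\xi_j$ of stage $j$ as a Poisson process of \emph{attempts} with rate $M_j(\lambda_j^0+\lambda_j^1)\le1$. Each attempt carries a channel $\nu$, chosen with weight $\lambda_j^\nu$, a uniformly chosen molecule, a uniform number in $[0,1]$, and a new value that equals $1$ with probability $q_j^\nu$. The attempt is \emph{effective}, meaning that the molecule takes the new value, if $\nu=0$ or if the uniform number is below $f_{j-1}$. We denote by $\F_j$ the $\sigma$-field generated by $\Xi$ and by the initial values and the entire noise of stages $1,\dots,j$.

\section{Weakly driven cascades}
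\label{sec4}

In this section we assume $|q_j^1-q_j^0|\le\epsilon$ for all $j$. Let $\pi$ be the product measure with densities $q_j^1$. The cascade started from $\pi$, independently of the input, is the \emph{reference process}.

At any time a molecule holds its initial value or the value drawn at its last effective attempt. Whether an attempt is effective does not depend on these values. The reference process therefore has the following property.
\begin{quote}
(R) Given $\F_{j-1}$, at any $\F_{j-1}$-measurable time the molecules of stage $j$ are independent of each other and of the later noise of this stage. Each is active with a probability between $q_j^0$ and $q_j^1$.
\end{quote}
We call an interval $(i,j]$ of at most $r$ stages a \emph{block}. Given $\F_i$, its law at an $\F_i$-measurable time is within total variation distance $rM\epsilon\le1/r$ of $\pi$.

A \emph{window} is any interval $W=(a,b]$ of stages with $0\le a<b<N$. The \emph{cut copy} at time $s$ agrees with the process up to $s$ and uses the same noise, but from then on stage $a+1$ sees $0$ in place of $f_a$. The cut copy of the reference process also obeys (R). Given a duration $T$, let ${\cal C}_s$ be the event that the two copies of stage $b$ differ at some time in $[s,s+T]$. We call $W$ \emph{$T$-tight} if the reference process has $\Pr({\cal C}_s)\le t_*^{-10}$ for all $s$ and all inputs.

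\subsection{Stretches with few active molecules}

The first lemma reflects the logarithmic energy barrier of the East model \cite{sollich,cdg,cfm}. Since we allow arbitrary rates and spontaneous deactivation, we need an argument that uses only (R).

\begin{lemma}
\label{sparse}
If some $r$ consecutive stages below $N$ have $\sum_jM_j\max(q_j^0,q_j^1)\le r^{1/4}/4$, there is a $t_*$-tight window.
\end{lemma}

\begin{proof}
Among these stages choose a window $W$ of length $\sqrt r$ on which the sum is at most $r^{-1/4}/4$. A stage of $W$ is \emph{marked} while its two copies differ. Except for the first, a stage can become marked only while its predecessor is marked. An interval $B=(i,j]\subset W$ is \emph{occupied} while it contains a marked stage. A mark requires an active molecule in one of the copies. By (R), given $\F_i$, the interval $B$ is occupied at an $\F_i$-measurable time with probability at most $z\equiv r^{-1/4}/2$.

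An \emph{excursion} of $B$ is a maximal time interval during which $B$ is occupied. If stage $j$ gets marked during an excursion, the part up to the first such moment is a \emph{passage}. Let $|B|=2^k$, and let $J$ be an $\F_i$-measurable time interval. We claim that, given $\F_i$, the mean number of passages contained in $J$ is at most $(2z)^k|J|$.

For $k=0$, each passage requires an attempt. For $k>0$, split $B$ into halves $B_1$ and $B_2$. A passage $[u,v]$ of $B$ ends with a passage $[u',v]$ of $B_2$. At time $u'$ the last stage of $B_1$ is marked. Thus $u'$ lies in an excursion $O$ of $B_1$ that begins with a passage contained in $[u,v]$. Different passages of $B$ give different $O$ and different $[u',v]$. There are two cases.

In the first case $[u',v]\subset O\cap J$. The excursions of $B_1$ are measurable with respect to the stages preceding $B_2$, and on average they cover a length of at most $z|J|$ within $J$. The claim for $B_2$ bounds the mean number of such passages by $(2z)^{k-1}z|J|$.

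In the second case $B_2$ is occupied when $O$ ends. By the claim for $B_1$, there are on average at most $(2z)^{k-1}|J|$ candidates for $O$. Given the stages preceding $B_2$, each ends with $B_2$ occupied with probability at most $z$.

Adding the two cases proves the claim. The event ${\cal C}_s$ requires a passage of $W$, so $\Pr({\cal C}_s)\le t_*r^{-(\log_2r)/8}\le t_*^{-10}$.
\end{proof}

\subsection{Local time scales}

We now assign a rate to each stage. A small value will imply that signals are blocked, and a large value that the stage relaxes quickly.

Functions of the configuration form a tensor product with one factor $\mathbb R^2$ per molecule. For molecule $\mu$ of stage $j$, let $P_{j\mu}^\nu$ be the projector orthogonal to $\big((1-q_j^\nu)^{1/2},(q_j^\nu)^{1/2}\big)$. Define
\begin{equation}
h_j\equiv\sum_\mu\big(\lambda_j^0P_{j\mu}^0+\lambda_j^1f_{j-1}P_{j\mu}^1\big)\ge0,\qquad
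V_j\equiv\lambda_j^0+\lambda_j^1f_{j-1}.
\end{equation}
The diagonal of $h_j$ is the escape rate of stage $j$. A channel with forward and backward rates $w$ and $w'$ contributes $-\sqrt{ww'}$ off the diagonal. For $i<j$ let
\begin{equation}
A_{ij}(f)\equiv\sum_{i<l<j}h_l+V_j
\end{equation}
act on stages $i+1,\dots,j-1$, with $f_i$ replaced by the number $f\in[0,1]$. Then $fA_{ij}(1)\le A_{ij}(f)\le A_{ij}(1)$. Let $\theta_{ij}$ be the smallest eigenvalue of $A_{ij}(1)$. For $j>r$ we set
\begin{equation}
\theta_j\equiv\min_{j-r\le i<j}\theta_{ij}\le\theta_{j-1,j}\le1 .
\end{equation}

We will use a variant of the coupling in Sec.~1.2 of Ref.~\cite{cfm}. In a \emph{sweep} of $(i,j]$, we wait until every molecule of stage $i+1$ has had an effective attempt. From that moment we do the same for stage $i+2$, and so on up to $j$. An effective attempt on a molecule that is being waited for is a \emph{hit}. By induction, neither the times of the hits nor the later states of the stages already swept depend on the initial configuration of $(i,j]$.

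\begin{lemma}
\label{slow}
Let $(i,j]$ be a block with $\theta_{ij}\le1/(\rho T)$. Run two copies of it with common noise, a common initial configuration drawn from $\pi$, and two arbitrary paths of $f_i$. The probability that they differ at stage $j$ within time $T$ is at most $33/r$.
\end{lemma}

\begin{proof}
We first show that, for any path of $f_i$,
\begin{equation}
\Pr(\text{a sweep is completed within time }t)\le\sqrt{2\theta_{ij}t}.
\label{sweep}
\end{equation}
Let $\phi\ge0$ be a normalized ground state of $A_{ij}(1)$. Solve $\dot u=-Au$ with $A=A_{ij}(f_i(t))$ and $u_0=\phi$. Since $A\ge0$,
\[
\frac{\d}{\d t}\|u-\phi\|^2=-2\langle u,Au\rangle+2\langle\phi,Au\rangle\le\tfrac12\langle\phi,A\phi\rangle\le\tfrac12\theta_{ij},
\]
so $\|u_t\|\ge1-\sqrt{\theta_{ij}t/2}$.

Start stages $i+1,\dots,j-1$ from the law $\phi^2$. Let $p_t(x)$ be the probability that they are in $x$ at time $t$ and that a given molecule of stage $j$ has had no effective attempt. Such attempts occur at rate $V_j$. In the path expansion of $u_t(x)$, each path has the weight $\phi(\text{initial state})$ times the geometric mean of its own probability and that of its time reverse, both including the factor $e^{-\int V_j}$. The reversed paths from $x$ have total probability at most one. The Cauchy--Schwarz inequality thus gives $u_t(x)^2\le p_t(x)$. The molecule therefore has an effective attempt with probability at most $1-\|u_t\|^2\le\sqrt{2\theta_{ij}t}$. A sweep requires such an attempt and does not depend on the initial configuration. This proves (\ref{sweep}).

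For the copies to differ at $j$, every stage of the block must have an effective attempt in at least one copy. Call this event $G$, and let $p$ be its probability. Run a single block from $\pi$ for $\rho/8$ consecutive intervals of length $T$. In each interval, use one of the two given paths of $f_i$, chosen by a fair coin. Perform sweeps one after another. By (\ref{sweep}), each is completed within the available time with conditional probability at most $1/2$. The mean number of completed sweeps is at most $1$, and the mean number of hits is at most $2rM$.

At the start of each interval, the block is within distance $1/r$ of $\pi$. Its state and the noise in this interval thus realize $G$ with probability at least $p-1/r$. Because of the coin, the stage being waited for has an effective attempt with probability at least $(p-1/r)/2$. The molecule labels at a stage do not affect which of its attempts are effective, so the first such attempt is a hit with conditional probability at least $1/M$. Hence $(\rho/8)(p-1/r)/(2M)\le2rM$, which gives $p\le33/r$.
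\end{proof}

For $j>r$, let ${\cal E}_j$ be the set of configurations with no active molecule in stages $j-r,\dots,j-1$.

\begin{lemma}
\label{fast}
If $\theta_j>0$, there is a channel $\nu(j)$ such that, for every $\mu$,
\begin{equation}
P_{j\mu}^{\nu(j)}\le\frac{2M}{\theta_j}\sum_{j-r<l\le j}h_l+1_{{\cal E}_j}.
\label{poincare}
\end{equation}
\end{lemma}

\begin{proof}
If $\lambda_j^0\ge\theta_j/2M$, take $\nu(j)=0$. Otherwise take $\nu(j)=1$, and let $\chi_i$ indicate that $i$ is the first stage in $[j-r,j-1]$ with an active molecule. On this set $f_i\ge1/M$. For each $l$, the projector $\sum_{i<l}\chi_i$ commutes with $h_l$. Therefore
\[
\sum_{j-r<l\le j}h_l\ \ge\ \sum_i\chi_i\sum_{i<l\le j}h_l\ \ge\ \sum_i\chi_i\big[A_{ij}(f_i)-\lambda_j^0\big]P_{j\mu}^1\ \ge\ \frac{\theta_j}{2M}\,(1-1_{{\cal E}_j})P_{j\mu}^1 .\qedhere
\]
\end{proof}

The next lemma finds many windows in which the blocking time and the relaxation time agree up to a power of $r$.

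\begin{lemma}
\label{windows}
At least one of the following holds.

(a) There is a $t_*$-tight window.

(b) The reference process has $\Pr({\cal E}_j)\le t_*^{-10}$ for $r<j<N$, at all times and for all inputs. Moreover, there are $r^{13}$ windows $(a,b]$ of length at most $r^2$, with $a\ge r$ and with the intervals $(a-r,b]$ disjoint. Each is $T$-tight for some $T\in[1/\rho,t_*]$ such that $\theta_j\ge1/(\rho^2T)$ throughout the window.
\end{lemma}

\begin{proof}
We may assume that Lemma \ref{sparse} does not apply. Then (R) gives $\Pr({\cal E}_j)\le\exp(1-r^{1/4}/4)\le t_*^{-10}$.

The \emph{class} of stage $j$ is the largest $k\in\{0,\dots,K\}$ with $\theta_j\le\rho^{-k}$. Group the stages into consecutive \emph{cells} of length $r$, and give each cell the highest class of its stages. Any $(2m)^{k+1}$ consecutive cells of class at most $k$ contain an interval of cells whose highest class occurs at least $2m$ times. This is clear for $k=0$. For $k>0$, either class $k$ occurs $2m$ times, or one of the $2m$ consecutive groups of $(2m)^k$ cells avoids it and induction applies.

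By (\ref{param}), $(2m)^{K+1}\le r$. We can thus place $r^{13}$ disjoint runs of $(2m)^{K+1}$ cells below $N$, each preceded by a spare cell. In each run choose an interval $W$ as above. Let $k$ be its highest class and put $T=\rho^{k-1}$.

Using every second cell of class $k$, we find $m$ disjoint blocks $(i,j]$ with $i,j\in W$ and $\theta_{ij}\le1/(\rho T)$. Consider one of them. The first time at which the reference process and its cut copy differ at stage $i$ is $\F_i$-measurable. At that time they agree on the block, whose conditional law is within $1/r$ of $\pi$. By Lemma \ref{slow}, given $\F_i$, they differ at $j$ within a further time $T$ with probability at most $34/r$. This event is $\F_j$-measurable, and ${\cal C}_s$ requires it for all $m$ blocks. Hence $\Pr({\cal C}_s)\le(34/r)^m\le t_*^{-10}$, and $W$ is $T$-tight.

If $k=K$ for some run, we have (a). Otherwise $\theta_j>\rho^{-k-1}$ in each window, and we have (b).
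\end{proof}

\subsection{Information balance}

Fix the window or windows given by Lemma \ref{windows}, with their durations $T$. Let ${\cal N}(s)$ count those for which ${\cal C}_s$ occurs. In case (b), add the number of $j\in(r,N)$ with $X(s)\in{\cal E}_j$. Then ${\cal N}(s)$ is a function of $X(s)$, the input and the later noise. For the reference process,
\begin{equation}
\E\,{\cal N}(s)\le2Nt_*^{-10}.
\label{rare}
\end{equation}

\begin{proposition}
\label{weak}
For a weakly driven cascade with a deterministic initial configuration, any input and $t\le t_*$,
\begin{equation}
I(\Xi;Y[0,t])\le r^{12}[Q(t)+2S]+t_*^5\,\delta,\qquad\delta\equiv\E\int_0^t{\cal N}(s)\,\d s .
\label{weakbound}
\end{equation}
\end{proposition}

\begin{proof}
Write $Y_s\equiv Y[s,t]$, and let $g_s(\cdot|x)$ be its density given $\Xi$ and $X(s)=x$. Let $x^{j\mu}$ be $x$ with one molecule flipped, and let $w_{j\mu}(x)$ be the rate of this flip. For $j<N$, we measure the response of the output to the noise of stage $j$ by
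\begin{equation}
D_j\equiv\int_0^t\d s\;\E\sum_\mu w_{j\mu}(X(s))\,\Big\|\sqrt{g_s(\cdot|X(s)^{j\mu})}-\sqrt{g_s(\cdot|X(s))}\Big\|_2^2\le2t .
\end{equation}
We write $D_j[s,s']$ for the same integral over $[s,s']$. The total response to everything up to stage $a$ is
\begin{equation}
\Phi_a\equiv I(\Xi;Y_0)+\sum_{j\le a}D_j .
\end{equation}
Given $\xi_N$, the output is specified by one bit per attempt. Hence $I(\Xi;Y_0)\le t\ln2$ and $\Phi_{N-1}\le3Nt_*$.

\emph{Step 1: the response has to pass through each window.} Fix $W=(a,b]$ and define
\[
\Gamma_a(s)\equiv I\big(\Xi,X_{\le a}(s);Y_s\,\big|\,X_{>a}(s)\big),\qquad
\Delta(s)\equiv I\big(X_W(s);Y_s\,\big|\,X_{>b}(s)\big)=\Gamma_b(s)-\Gamma_a(s).
\]
For an interval $[s,s']$, put $L=(\Xi,X_{\le a}(s))$ and $R=X_{>a}(s)$. Let $\xi_L$ and $\xi_R$ be the noise in this interval at stages $\le a$ and $>a$, respectively. With $Z=(X_{>b}(s'),Y[s,s'])$, we claim that
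\begin{equation}
\Gamma_a(s)+\sum_{j\le a}D_j[s,s']\ \le\ I(L,\xi_L;Y_s|R,\xi_R)\ \le\ H(Z|R,\xi_R)+\Gamma_b(s').
\label{step}
\end{equation}
The upper bound follows from the chain rule. Indeed, $Y_s$ is a function of $(Z,Y_{s'})$, and $Y_{s'}$ is independent of all the other variables given $\Xi$ and $X(s')$.

For the lower bound, recall that $I(U;Y|V,V')\ge I(U;Y|V)$ if $U$ and $V'$ are independent given $V$. This gives $I(L;Y_s|R,\xi_R)\ge\Gamma_a(s)$. For the remaining term, cut $\xi_L$ into pieces $\xi_j[u,u+\d u]$, ordered first by time. The same inequality and the Markov property give
\[
I(\xi_L;Y_s|L,R,\xi_R)\ge\sum_u\sum_{j\le a}I\big(\xi_j[u,u+\d u];Y_u\,\big|\,\Xi,X(u)\big).
\]
Consider a time slice on which the input is constant. With probability $w_{j\mu}\d u+O(\d u^2)$, the piece is a single attempt that would flip molecule $\mu$ in $X(u)$. The law of $Y_u$ is then within $O(\d u)$ of $g_u(\cdot|X(u)^{j\mu})$ in total variation. Since relative entropy dominates $\|\sqrt g-\sqrt{g'}\|_2^2$, the limit $\d u\to0$ proves (\ref{step}).

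We sum (\ref{step}) over a partition $0=s_0<s_1<\dots$ of $[0,t]$. Since $\Gamma_a(0)=I(\Xi;Y_0)$ and $\Gamma_a(t)=0$,
\begin{equation}
\Phi_a\le\sum_{k\ge1}[\Delta(s_k)+H_k],
\label{telescope}
\end{equation}
where $H_k$ is the conditional entropy of $Z$ for the $k$th interval.

Given $(R,\xi_R)$, the variable $Z$ takes at most $2^{S+n'}$ values, where $n'$ is the number of attempts at stage $N$. If the interval is no longer than $T$, then $Z$ equals its value in the cut copy except with probability at most $p=\Pr({\cal C}_{s_{k-1}})$. That value is a function of $(R,\xi_R)$. Fano's argument gives
\[
H_k\le2\sqrt p+\sqrt{p\,\E(S+n')^2}\le3t_*\sqrt p\le3t_*^{-2}+3t_*^4p .
\]

Now average (\ref{telescope}) over partitions. Take $s_1$ uniform in $[0,1]$, $s_2-s_1$ uniform in $[0,T]$, and spacing $T$ thereafter, truncating at $t$. The points $s_2,s_3,\dots$ have density at most $1/T\le\rho$, and there are at most $\rho t_*+3$ intervals. With $\Delta\le S$, $\Delta(t)=0$ and $H_1\le S+1$, we obtain
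\begin{equation}
\Phi_a\le\frac1T\int_0^t\Delta(s)\,\d s+2S+2+t_*^5\delta .
\label{flux}
\end{equation}
In case (a) of Lemma \ref{windows}, the first term is at most $S$. Since $Q(t)\ge-S$ by the second law, (\ref{weakbound}) follows. We continue with case (b).

\emph{Step 2: information held in a window implies noise or heat.} Put
\[
\psi(x)=\sqrt{\Pr(X(s)=x|\Xi)\,g_s(y|x)},\qquad\langle A\rangle_s\equiv\E\int\langle\psi,A\psi\rangle\,\d y .
\]
Each pair of configurations connected by a channel of stage $l$ contributes one term to $\langle h_l\rangle_s$. With $F,F'$ the two probability fluxes given $\Xi$, this term is
\[
\big\|\sqrt{Fg}-\sqrt{F'g'}\big\|_2^2\le2F\big\|\sqrt g-\sqrt{g'}\big\|_2^2+2\big(\sqrt F-\sqrt{F'}\big)^2 .
\]
The last summand is at most $\frac12(F-F')\ln(F/F')$. Summed over all pairs and channels, $(F-F')\ln(F/F')$ is the total rate of entropy production for the given input \cite{schnakenberg}. Its mean integral is $Q(t)$ plus a change in Shannon entropy. Hence, for any set of stages below $N$,
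\begin{equation}
\sum_l\int_0^t\langle h_l\rangle_s\,\d s\le2\sum_lD_l+\tfrac12[Q(t)+S].
\label{energy}
\end{equation}

By the chain rule, $\Delta(s)\le\sum_{j\in W,\mu}I(X_{j\mu}(s);U)$. Here $U$ comprises $\Xi$, $Y_s$ and the states of all other molecules at time $s$. Let $p_U$ be the law of $X_{j\mu}(s)$ given $U$, and let $q$ be the Bernoulli law with parameter $q_j^{\nu(j)}$. Then $\langle P_{j\mu}^{\nu(j)}\rangle_s$ is the mean squared sine of the angle between $\sqrt{p_U}$ and $\sqrt q$. This angle is at most a right angle, so
\[
\E\|\sqrt{p_U}-\sqrt q\|^2\le2\langle P_{j\mu}^{\nu(j)}\rangle_s .
\]
Let $q'$ be $q$ with its parameter clipped to $[t_*^{-2},1-t_*^{-2}]$, so that $\|\sqrt q-\sqrt{q'}\|^2\le2t_*^{-2}$. We use the inequality $D_{\rm KL}(p\|q')\le(2+\ln\max p/q')\,\|\sqrt p-\sqrt{q'}\|^2$ \cite{birge}. Since $8(1+\ln t_*)\le r$,
\[
I(X_{j\mu}(s);U)\le\E\,D_{\rm KL}(p_U\|q')\le r\big(\langle P_{j\mu}^{\nu(j)}\rangle_s+t_*^{-2}\big).
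\]

We insert (\ref{poincare}) with $1/\theta_j\le\rho^2T$. Each $h_l$ occurs at most $rM$ times, so its total coefficient in $\Delta/T$ is at most $2r^2M^2\rho^2\le2r^{12}$. Note that $T$ has cancelled. The terms $1_{{\cal E}_j}$ and $t_*^{-2}$ contribute at most $r^6\sum_j\int\Pr({\cal E}_j)\,\d s+1$ to $T^{-1}\int\Delta$. The error in (\ref{flux}) involves only the part of $\delta$ that counts the events ${\cal C}_s$, so a single term $t_*^5\delta$ covers both. With (\ref{energy}) we obtain
\begin{equation}
\Phi_{a-r}\le\Phi_a\le4r^{12}(\Phi_b-\Phi_{a-r})+\Theta,\qquad
\Theta\equiv r^{12}[Q(t)+S]+2S+3+t_*^5\delta\ge0 .
\label{growth}
\end{equation}

\emph{Step 3: iteration.} Inequality (\ref{growth}) says that
\[
\Phi_{a-r}-\Theta\le\Big(1-\frac1{4r^{12}+1}\Big)(\Phi_b-\Theta).
\]
The function $\Phi_a$ is nondecreasing in $a$, and there are $r^{13}$ disjoint intervals $(a-r,b]$. Hence $\Phi_0\le\Theta+3Nt_*e^{-r/5}\le\Theta+1$, which implies (\ref{weakbound}).
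\end{proof}

\section{Cascades with arbitrary driving}
\label{sec5}

We now drop the restriction on $q_j^1-q_j^0$. For a cascade of $N$ stages with a deterministic initial configuration, we show that for all $t$
\begin{equation}
I(\Xi;Y[0,t])\le r^{54}\big[Q(t)+3S+t/t_*\big].
\label{stretch}
\end{equation}
The idea is that a strongly driven stage either uses only one channel at a time or pays for each change of channel.

Call stage $j$ \emph{strong} if $|q_j^1-q_j^0|>\epsilon$. The \emph{type} of a molecule in a strong stage is the channel of its last effective attempt. Initially it is $1$. A change of type is a \emph{switch}.

For any molecule, condition on the upstream path and on the times and channels of its effective attempts. At each of them, the mean heat plus the change in the Shannon entropy of the molecule equals the relative entropy between its laws before and after. This is nonnegative. By Pinsker's inequality it is at least $2\epsilon^2$ at a switch, except possibly at the first attempt. Thus the mean heat of any group of molecules is at least minus their number, and the mean number of switches is at most $r^6[Q(t)+2S]$. We call $t$ and the multiples of $t_*$ \emph{deadlines}. The mean number of switches and deadlines together is at most
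\begin{equation}
n_0\equiv r^6[Q(t)+2S]+t/t_*+1 .
\label{count}
\end{equation}

We divide $[0,t]$ into \emph{segments} by the following rules. Every segment ends at the next deadline at the latest.
\begin{enumerate}
\item If some molecule has type $0$, select the first one. The segment ends at the next effective attempt through channel $1$ at the stage of this molecule.
\item If all types are $1$, an \emph{open period} begins. It lasts until just before the next attempt through channel $0$ at a strong stage, or until the deadline. During this period we perform one sweep of all $N$ stages. Each segment ends at the next effective attempt at the stage being waited for, or at the end of the period.
\item If the sweep is completed, the rest of the open period is one \emph{free} segment.
\item An attempt that ends an open period forms a segment of its own.
\end{enumerate}
Under rules 1 and 2, the final attempt of a segment is a switch or a hit, respectively, with probability at least $1/M$. A sweep has at most $S$ hits, and the mean number of open periods is at most $n_0$. The mean number of segments is therefore at most $(M+MS+3)n_0\le2rSn_0$.

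After each segment we record its end time, the output during it, the configuration, the types and the progress of the sweep. At the start of an open period we also record when it will end. This reveals nothing about $\Xi$, because the attempts that end it form an independent Poisson process. Given the record, the other future noise keeps its law and is independent of $\Xi$. By the chain rule, $I(\Xi;Y[0,t])$ is at most the mean sum of the conditional informations that the successive records carry about $\Xi$. For each segment we denote this information by $I_{\rm seg}$ and the conditional mean heat by $Q_{\rm seg}$.

Consider first a segment that is not free. Before its end, the selected stage has no effective attempt through channel $1$. Given the noise, this stage and all later ones thus evolve independently of the input. The new record is then fixed by the final configuration, the final types, and the attempt, if any, that ends the segment. Hence
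\[
I_{\rm seg}\le2S+\ln(1+Nt_*)\le3S .
\]
To bound the heat, condition on the input and on all data of the attempts except the new values. Let $\hat Q_k$ be the heat of the first $k$ attempts. Then $\E\,e^{-\hat Q_k}$ is the sum, over final configurations, of the probability that the reversed sequence of attempts leads back to the initial one. It is thus at most $2^S$. Summing over the possible values of $k$ and using Jensen's inequality gives
\[
Q_{\rm seg}\ge-S-\ln(1+Nt_*)\ge-2S .
\]

Consider next a free segment. During an open period, the process is the weakly driven cascade obtained by setting $\lambda_j^0=0$ and $q_j^0=q_j^1$ at the strong stages. Given the record, the initial configuration and the length of the segment are known. Proposition \ref{weak} therefore applies, and the final configuration adds at most $S$. For segments of every kind we now have
\begin{equation}
I_{\rm seg}\le r^{12}(Q_{\rm seg}+3S)+t_*^5\,\delta_{\rm seg},
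\label{seg}
\end{equation}
where $\delta_{\rm seg}=0$ unless the segment is free. The events ${\cal C}_s$ in $\delta_{\rm seg}$ refer to the weakly driven dynamics, continued beyond the period if necessary.

To control $\delta_{\rm seg}$, start a reference process with the same input and noise at the beginning of each open period. After the sweep it coincides with the actual process. By (\ref{rare}), each period thus contributes on average at most $2Nt_*^{-4}\le1$ to $t_*^5\sum\delta_{\rm seg}$. Summing (\ref{seg}) gives
\[
I(\Xi;Y[0,t])\le r^{12}\big[Q(t)+6rS^2n_0\big]+n_0 ,
\]
and (\ref{stretch}) follows from (\ref{count}).

\begin{proof}[Proof of Theorem \ref{main}]
Let $r$ be the largest power of $4$ with $r^{71}\le\ell$. If $C$ is large enough, then $r\ge M$ and $r$ exceeds the absolute constant required above. The cascade contains $\lfloor n/N\rfloor\ge n/2N$ disjoint stretches of $N$ stages. Each is a cascade whose input is the active fraction of the preceding stage, or $f_0$.

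Conditioning on the initial configuration changes the mutual information by at most $nM$. By data processing, the conditional information through the whole cascade is at most that through any stretch. We average (\ref{stretch}) over the stretches and use that the remaining stages release a mean heat of at least $-nM$. Letting $t\to\infty$ yields
\[
\I\le\frac{2r^{70}}n\,\sigma+r^{58-4K},
\]
which implies (\ref{bound}).

If all stages have the same parameters, all cells in Lemma \ref{windows} have the same class. Any $2m$ consecutive cells then serve as a window, and the condition $(2m)^{K+1}\le r$ is not needed. All other estimates hold with $K=\lfloor(\log_2r)/400\rfloor$, which removes the factor $\ln\ln\ell$.
\end{proof}

\section{Equilibrium cascades and the cost per nat}
\label{sec6}

In the equilibrium sensor of Sec.~V of Ref.~\cite{bhs}, the signal multiplies both rates of a two-state unit by a common factor. Any chain of such units is a push--pull cascade with $M=1$ and $q_j^0=q_j^1$, once the state that accelerates the next unit is called active. Theorem \ref{main} and (\ref{east}) determine how much this mechanism can transmit.

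\begin{corollary}
For fixed $M$, let $\I_n^{\rm eq}$ be the supremum of $\I/\Lambda$ over all push--pull cascades of $n$ stages and all inputs with $\sigma=0$. Then, for large $n$,
\begin{equation}
\frac{c\ln^2n}{\ln\ln n}\le\ln\frac1{\I_n^{\rm eq}}\le(1+o(1))\frac{\ln^2n}{2\ln2}.
\end{equation}
If the supremum is restricted to identical stages, $\ln(1/\I_n^{\rm eq})$ is of exact order $\ln^2n$.
\end{corollary}

The driven chain (\ref{driven}) thus outperforms every equilibrium cascade by a factor that grows faster than any power of $n$. Above the equilibrium level, the theorem bounds the price of information.

\begin{corollary}
Let $n\ge(2M)^C$ and $\I\ge2\Lambda\exp(-c\ln^2n/\ln\ln n)$. Then, with an absolute constant $C'$,
\begin{equation}
\frac{\sigma}{n\,\I}\ge(2M)^{-C}\exp\big(-C'\sqrt{u\ln u}\big),\qquad u\equiv\ln\frac{3\Lambda}{\I}.
\label{cost}
\end{equation}
\end{corollary}

\begin{proof}
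Choose the smallest admissible $\ell$ for which the last term of (\ref{bound}) is at most $\I/2$. It exists by assumption, and it gives $\sigma/(n\I)\ge1/(2\ell)$. Since $\I\le\Lambda\ln2$, we have $u>1.4$, and $\ln\ell\le\max\{C\ln(2M),O(\sqrt{u\ln u})\}$.
\end{proof}

The right-hand side of (\ref{cost}) does not depend on the depth. For fixed $M$, it vanishes more slowly than any power of $\I/\Lambda$. In Brownian computers, by contrast, the dissipation per step is proportional to the speed \cite{bennett}. In a push--pull cascade, slowing down saves much less, until the rate falls to the remainder term of (\ref{bound}).

\section{Conclusion}
\label{sec7}

The observation that a sensor can gain information for free \cite{bhs} survives cascading only at a superpolynomially small rate. In a deep push--pull cascade with boundedly many molecules and bounded rates per stage, all information beyond this remainder is paid for by dissipation. No assumption on the input statistics or on a separation of time scales is needed. The equilibrium limit has the same $\ln^2n$ form as the relaxation time of the East model, up to a factor $\ln\ln n$ when the stages differ.

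The result is asymptotic. Our constants are very large, and the theorem gives no numerical estimate for cascades with a few tiers. The factor $\ln\ln n$ may be an artifact of Lemma \ref{windows}, and there remains a gap in the dependence on $n$ between (\ref{cost}) and the example (\ref{driven}). The proof also uses that the molecules have two states and that an active molecule only adds a catalyzed reaction to the next stage. It does not cover molecules with many states, feedback, or couplings that shift energies as in the toy model of Ref.~\cite{bhs}. Whether a similar law holds for all feed-forward chains with a bounded number of states per stage remains open.

\end{document}
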